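\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle A\rangle_{#1}}

\begin{document}

\title{Relaxation under banded and sparse random perturbations:\\
arbitrarily late times and the accuracy of two-parameter laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dabelow and Reimann predicted how a banded random perturbation modifies the relaxation of an isolated quantum system, and proposed a damping formula that contains only its strength and its band width. We prove a corrected form of this law, including arbitrarily late times. We assume an asymptotically constant density of states and independent, possibly sparse, matrix elements. Their variance profile is fixed, integrable, of bounded variation, and continuous and positive at zero. The coupling strength is arbitrary. As the level spacing and the individual matrix elements tend to zero, faster than suitable inverse powers of the logarithm of the dimension, the law holds uniformly on bounded time intervals and, in the mean, in every sufficiently long time window. For a given observable, all states of bounded energy, including eigenstates, thermalize in this mean sense within a time independent of the system size. For profiles that are regular at zero and decay at least quadratically, the exact Lorentzian solution reproduces the damping factor at all times up to $O(\min\{\beta,\beta^{-1/2}\})$, where $\beta$ is the dimensionless coupling. No two-parameter formula has a smaller order of error on this class of profiles.
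\end{abstract}

\maketitle

\section{Introduction}

Suppose that the evolution of an isolated quantum system is known, and that a perturbation is added to its Hamiltonian. How does the relaxation of an observable change? In a many-body system the levels are so dense that ordinary perturbation theory gives little information. An alternative, going back to Wigner and Deutsch \cite{wig,deu}, is to draw the perturbation from a random matrix ensemble and to look for behavior shared by almost all its members.

Our starting point is the theory of Dabelow and Reimann \cite{dr20,dr21}, recalled in Sec.~\ref{s2}. It predicts that the unperturbed signal is damped towards its new long-time average by a factor $g(t)^2$. The main result of Ref.~\cite{dr21} is an approximation of $g$ in terms of two parameters, supported by asymptotic arguments and numerics. The relaxation law has since been proved for Wigner perturbations, which have no band structure, in the weak coupling limit and on the golden-rule time scale \cite{ehrr}. This leaves three questions. What is the law for banded and sparse perturbations of arbitrary strength? Does it persist at times that exceed every function of the system size, as its reference to the long-time average presupposes? And how accurate can a description by two parameters be?

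Our answers are stated in Sec.~\ref{s3}. They concern the limit of small level spacing, with constant density of states and a fixed profile of finite band width. The first is a relaxation law that holds uniformly on bounded time intervals (Sec.~\ref{s4}) and, in the mean, in every long window, however late (Sec.~\ref{s5}). The late times are reached by proving more: for a given observable, a typical perturbation thermalizes \emph{all} states of bounded energy within a time that does not grow with the system. The second is that, for regular profiles, the best time-uniform error of a two-parameter formula has order $\min\{\beta,\beta^{-1/2}\}$ in the dimensionless coupling $\beta$ (Sec.~\ref{s6}). An explicit formula attains this order. Earlier results and the origin of our tools are discussed in Sec.~\ref{s7}.

\section{Setting the stage}
\label{s2}

We consider a sequence of $N\times N$ Hamiltonians
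\begin{equation}
H=H_0+V
\end{equation}
along which the mean level spacing $\varepsilon$ tends to zero. The index of the sequence is suppressed, and the coupling constant is absorbed in $V$. The eigenvalues $E_n$ of the deterministic matrix $H_0$ may be degenerate, and matrix elements refer to a fixed eigenbasis of $H_0$. For a density matrix $\rho$ we put $\av{\rho}=\Tr\rho A$, $\rho(t)=e^{-itH}\rho e^{itH}$ and $\rho_0(t)=e^{-itH_0}\rho e^{itH_0}$. The infinite-time average of $\rho(t)$ is $\bar\rho$. Our assumptions are as follows.

\begin{enumerate}
\item[(A1)] For every bounded interval $I$, $\varepsilon\,\#\{n:E_n\in I\}\to|I|$. The left side is bounded uniformly over the sequence and over all intervals of unit length.
\item[(A2)] The \emph{perturbation profile} $f\ge0$ is a fixed even integrable function of finite total variation $\TV(f)$, continuous and positive at $0$.
\item[(A3)] $V$ is Hermitian, and the $V_{mn}$, $m\le n$, are independent, centered, real or complex, with $\EE|V_{mn}|^2=\varepsilon f(E_m-E_n)$. Either they are Gaussian and $\varepsilon(\log N)^3\to0$, or $|V_{mn}|\le v_{\max}$ with $v_{\max}(\log N)^2\to0$.
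\item[(A4)] The observable $A$ is deterministic and Hermitian, $\|A\|\le1$, and there is a Borel function $a:\RR\to[-1,1]$ with $\varepsilon\sum_{E_n\in I}A_{nn}\to\int_Ia$ for every bounded interval $I$.
\end{enumerate}

The convergence in (A4) always holds along a subsequence, by (A1). Assumption (A3) admits matrices with only about $(\log N)^{5}$ non-zero entries per row, a number polynomial in the degrees of freedom. An event has \emph{overwhelming probability} if, for every $D$, its complement eventually has probability at most $N^{-D}$.

The damping is determined by the equation
\begin{equation}
\frac1{G(z)}=z-\Sigma(z),\qquad \Sigma(z)=\int f(x)\,G(z-x)\,dx .
\label{dyson}
\end{equation}
The following facts are proved in Appendix~\ref{appA}.

\begin{lemma}\label{lemG}
Assume (A2), and let $f\ge f_0>0$ on $[-r,r]$. Exactly one probability measure has a Stieltjes transform $G$ that solves \eqref{dyson}. It has an even, smooth, strictly positive density $u$, so that $G(z)=\int u(x)(z-x)^{-1}dx$. In the lower half-plane, $G$ and each of its derivatives are bounded and extend continuously to $\RR$. These boundary values satisfy
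\begin{equation}
\im G=\pi u,\qquad u=|G|^2\,(f*u).
\label{ward}
\end{equation}
On every line $\im z=-\eta\le0$, for $h\in L^2$ and intervals $I$ of length at most $r$,
\begin{gather}
\big\||G|\,\big(f*(|G|h)\big)\big\|_2\le\|h\|_2,
\label{pf}\\
\int_I|G|^2\le\frac1{f_0},\qquad
|\Sigma|\le\Big(\frac{\|f\|_1}r+\TV(f)\Big)\sqrt{\frac r{f_0}} .
\label{locL2}
\end{gather}
Finally, $\sup|G|$ is bounded in terms of upper bounds on $1/(rf_0)$ and $r+\sqrt{r/f_0}\,\TV(f)$ alone.
\end{lemma}

Put $g(t)=\int e^{itx}u(x)\,dx$ and $k(t)=\int e^{itx}f(x)\,dx$. Then $g$ is real, even and square integrable, and $|g|\le1$. Equation \eqref{dyson} is the Laplace transform of the equation \cite{dr21}
\begin{equation}
\dot g(t)=-\int_0^tk(s)\,g(s)\,g(t-s)\,ds,\qquad g(0)=1 .
\label{volterra}
\end{equation}
The prediction of Ref.~\cite{dr21} reads
\begin{equation}
\av{\rho(t)}\approx\av{\bar\rho}+g(t)^2\big(\av{\rho_0(t)}-\av{\bar\rho}\big).
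\label{DRlaw}
\end{equation}
Its two parameters are the golden-rule rate $\Gamma$ and the band width $\Delta$. We write
\begin{equation}
\Gamma=2\pi f(0),\qquad \Delta=\frac{\|f\|_1}{2f(0)},\qquad
\beta=\frac{\pi\Gamma}{4\Delta},\qquad \Delta_0=\frac{2\Delta}\pi .
\end{equation}
With $x_\pm=1\pm\sqrt{1-2\beta}$, the proposed approximation of $g$ for $t\ge0$ is
\begin{equation}
g_{\rm DR}(t)=\frac{(x_+-\beta)e^{-\Delta_0x_-t}+(x_--\beta)e^{-\Delta_0x_+t}-2\beta e^{-\Delta_0t}}{2(1-2\beta)} .
\label{gDR}
\end{equation}

\section{Main results}
\label{s3}

For $t\ge0$ define the distribution of the energy transfer by
\begin{align}
p_t(x)&=\sum_{j\ge1}\int|F_t(x_0,\dots,x_j)|^2\prod_{l=1}^jf(x_l-x_{l-1})\,dx_1\cdots dx_{j-1},
\qquad x_0=0,\ x_j=x,
\label{pt}\\
F_t(x_0,\dots,x_j)&=\int_{s_l\ge0,\ s_0+\dots+s_j=t}\ \prod_{l=0}^jg(s_l)e^{-is_lx_l}\,ds_1\cdots ds_j .
\end{align}
The function $p_t$ is even. Since $|F_t|\le t^j/j!$, the series converges in $L^1$, and its sum is $L^1$-continuous in $t$. We shall see that $\int p_t=1-g(t)^2$. Our prediction and its equilibrium value are
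\begin{equation}
\cA(t)=g(t)^2\av{\rho_0(t)}+\sum_n\rho_{nn}\,(a*p_t)(E_n),\qquad
\cA_\infty=\sum_n\rho_{nn}\,(a*u*u)(E_n).
\label{law}
\end{equation}

\begin{theorem}[Relaxation law]\label{thm1}
Assume (A1)--(A4). Let $\rho$ be deterministic and supported on the levels $|E_n|\le K$, with $K$ fixed. For every $\delta>0$ there is $T_\delta$, depending only on $f$ and $\delta$, such that each of the following holds with overwhelming probability.

(a) For any fixed $T$, $\ \sup_{0\le t\le T}|\av{\rho(t)}-\cA(t)|\le\delta$.

(b) Simultaneously for all $t\ge0$ and all $T\ge T_\delta$,
\begin{equation}
\frac1T\int_t^{t+T}\big|\av{\rho(s)}-\cA(s)\big|\,ds\le\delta .
\end{equation}

(c) $|\av{\bar\rho}-\cA_\infty|\le\delta$.
\end{theorem}

The absolute value in (b) stands inside the integral, so the law holds at most times of every long window. Recurrences rule out a bound at all individual times in general.

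If the locally averaged diagonal $a$ is constant, then $\cA_\infty=a$ and $\cA(t)=a+g(t)^2(\av{\rho_0(t)}-a)$. Theorem~\ref{thm1} then proves \eqref{DRlaw}, with the true $\bar\rho$ of the finite system. In general the two laws differ by a term with kernel $p_t-(1-g(t)^2)\,u*u$, and this term is needed. For a step profile, for example, $p_t/t^2\to f$ in $L^1$ as $t\to0$, while $u*u$ is positive everywhere. The kernel is therefore non-zero for small $t>0$, and \eqref{DRlaw} fails for an eigenstate of $H_0$ and a suitable $A=a(H_0)$.

Parts (b) and (c) rest on a statement in which the state may depend on $V$.

\begin{theorem}[Thermalization of all states]\label{thm2}
Assume (A1)--(A4). For every $\delta>0$ there is $T_\delta$, depending only on $f$ and $\delta$, with the following property. For each fixed $K$, with overwhelming probability,
\begin{equation}
\frac1T\int_t^{t+T}\big|\av{\rho(s)}-\Tr\rho\,(a*u)(H)\big|\,ds\le\delta
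\label{allstates}
\end{equation}
simultaneously for all states with $\Tr\rho H^2\le K$, all $t\in\RR$ and all $T\ge T_\delta$. In particular, every normalized eigenvector $\psi$ of $H$ whose eigenvalue satisfies $E^2\le K$ obeys $|\langle\psi,A\psi\rangle-(a*u)(E)|\le\delta$.

If $a$ is constant, then for each fixed $T$, with overwhelming probability, the same states satisfy
\begin{equation}
\sup_{t\in\RR}\int_t^{t+T}\big|\av{\rho(s)}-a\big|^2ds\le32\pi\|u\|_\infty+\delta .
\label{katofinite}
\end{equation}
\end{theorem}

It remains to evaluate $g$. Write $f(x)=\frac\Gamma{2\pi}\varphi(x/\Delta)$, so that $\varphi$ is even, $\varphi(0)=1$ and $\int\varphi=2$. We call the shape $\varphi$ \emph{$K$-regular} if
\begin{equation}
0\le\varphi(x)\le\frac K{1+x^2},\qquad \TV(\varphi)\le K,\qquad
|\varphi'(x)|\le K|x|\ \text{ for }|x|\le\frac1K .
\label{regular}
\end{equation}
Lorentzian, Gaussian, step and two-step shapes are regular. Let $g_*$ be the damping function of the Lorentzian shape $(1+\pi^2x^2/4)^{-1}$. It depends only on $\Gamma$ and $\Delta$, and is given in terms of modified Bessel functions by
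\begin{equation}
\int_0^\infty e^{-st}g_*(t)\,dt=
\frac{I_{s/\Delta_0}(2\sqrt\beta)}{\Delta_0\sqrt\beta\;I_{s/\Delta_0-1}(2\sqrt\beta)},\qquad s>0 .
\label{bessel}
\end{equation}

\begin{theorem}[Two-parameter law]\label{thm3}
(a) For every $K$-regular shape and all $\Gamma,\Delta>0$,
\begin{equation}
\sup_{t\ge0}\big|g(t)^2-g_*(t)^2\big|\le C_K\min\{\beta,\beta^{-1/2}\}.
\label{twopar}
\end{equation}
If the last condition in \eqref{regular} is replaced by a Lipschitz bound $K$ on $[-1/K,1/K]$, as for $\varphi=e^{-|x|}$, then \eqref{twopar} holds with an additional factor $\log(2+1/\beta)$.

(b) For the step shape $\varphi=1_{[-1,1]}$, the left side of \eqref{twopar} is at least $c\min\{\beta,\beta^{-1/2}\}$, with an absolute constant $c>0$. Hence any function of $\Gamma$, $\Delta$ and $t$ misses $g^2$ by at least half this amount for the step or for the Lorentzian.

(c) For every regular shape, $\ \liminf_{\beta\to\infty}\sup_{t\ge0}|g(t)^2-g_{\rm DR}(t)^2|\ge1$.
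\end{theorem}

A deterioration of \eqref{gDR} at large $\beta$ was already seen numerically in Ref.~\cite{dr21}, where a switch to the strong coupling asymptotics is suggested. Part (c) quantifies this effect, and part (a) shows that the single function $g_*$ has the optimal order of error at every coupling.

\section{Relaxation at finite times}
\label{s4}

\subsection{Limiting models}

A \emph{model} consists of a Hilbert space $\cK$, a self-adjoint operator $X$, a bounded operator $\ell$, a self-adjoint operator $A$ with $\|A\|\le1$, and a Borel function $a:\RR\to[-1,1]$, such that
\begin{equation}
\ell^*h(X)\ell=(f*h)(X),\qquad
\ell^*h_1(X)\,A\,h_2(X)\ell=\big(f*(h_1ah_2)\big)(X)
\label{rel}
\end{equation}
for all bounded Borel functions $h,h_1,h_2$. In particular $\|\ell\|^2=\|f\|_1$. The operators $X$ and
\[
L=X+\ell+\ell^*
\]
take the roles of $H_0$ and $H$. Let $\cK_0$ be the space of vectors $\xi$ with $\ell^*h(X)\xi=0$ for all $h$, and let $\Pi$ be its projection. It commutes with the functions of $X$. The vectors $h(X)\ell\xi$ span a dense subspace of $\cK_0^\perp$, so \eqref{rel} gives
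\begin{equation}
(1-\Pi)\big(A-a(X)\big)(1-\Pi)=0 .
\label{corner}
\end{equation}
The link with the matrices is the next lemma, proved in Appendix~\ref{appB}.

\begin{lemma}\label{lemT}
Assume (A1)--(A4), and fix deterministic unit vectors $\phi\in\CC^N$. There are events of overwhelming probability, on which $\|V\|$ is uniformly bounded, with the following property. Take any subsequence, any realizations of $V$ in these events, and any states $\rho$ with $\Tr\rho H^2$ bounded. Then there are a model, with the function $a$ of (A4), and a unit vector $\psi\in\cK$ such that, along a further subsequence,
\begin{align*}
\av{\rho(t)}&\to\langle e^{-itL}\psi,Ae^{-itL}\psi\rangle, &
\Tr\rho\,h(H)&\to\langle\psi,h(L)\psi\rangle,\\
\av{\rho_0(t)}&\to\langle e^{-itX}\psi,Ae^{-itX}\psi\rangle, &
\Tr\rho\,h(H_0)&\to\langle\psi,h(X)\psi\rangle,
\end{align*}
locally uniformly in $t$ and for all bounded continuous $h$. If $\rho=|\phi\rangle\langle\phi|$, then in addition
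\begin{equation}
\psi\in\cK_0,\qquad Ah(X)\psi\in\cK_0\quad\text{for all bounded Borel }h .
\label{vac}
\end{equation}
\end{lemma}

\subsection{Exact solution}

For non-real $z$ and $G=G(z-X)$, the first relation in \eqref{rel} gives $\ell^*G\ell=\Sigma(z-X)$. By \eqref{dyson},
\begin{equation}
z-L=(1-\ell^*G)(G^{-1}-\ell).
\label{fact}
\end{equation}
Let $\psi\in\cK_0$ be a unit vector, with spectral measure $\mu$ for $X$. For $\im z>\|\ell\|$ we can invert both factors by Neumann series. Since $\ell^*G\psi=0$, we obtain $(z-L)^{-1}\psi=\sum_{j\ge0}(G\ell)^jG\psi$. Now $G=-i\int_0^\infty e^{izt}U(t)\,dt$ with $U(t)=g(t)e^{-itX}$. Inverting the Laplace transform gives, for $t\ge0$,
\begin{equation}
e^{-itL}\psi=U(t)\psi+\sum_{j\ge1}\psi_j(t),\qquad
\psi_j(t)=(-i)^j\!\!\int\limits_{s_0+\dots+s_j=t}\!\!U(s_j)\,\ell\cdots\ell\,U(s_0)\psi\,ds_1\cdots ds_j .
\label{series}
\end{equation}
All $\psi_j(t)$ lie in $\cK_0^\perp$. Taking adjoints for negative times, we find
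\begin{equation}
\Pi e^{-itL}\Pi=U(t)\Pi\qquad(t\in\RR).
\label{compress}
\end{equation}
In particular, the spectral measure of $\psi$ for $L$ is $\mu*u$, and
\begin{equation}
\langle\psi,(a*u)(L)\psi\rangle=\int(a*u*u)\,d\mu .
\label{thermal}
\end{equation}

To compute $\langle\psi_{j'}(t),h(X)\psi_j(t)\rangle$, apply the first relation in \eqref{rel} repeatedly, starting from the middle. If $j'\ne j$, an unpaired $\ell^*$ annihilates a vector of $\cK_0$, and the result is zero. If $j'=j$, the result is
\[
\int\mu(dx_0)\int h(x_j)\,|F_t(x_0,\dots,x_j)|^2\prod_{l=1}^jf(x_l-x_{l-1})\,dx_1\cdots dx_j .
\]
Since $|F_t|$ is invariant under a common shift of its arguments, the sum over $j\ge1$ equals $\int(h*p_t)\,d\mu$. If \eqref{vac} holds, $AU(t)\psi$ is orthogonal to all $\psi_j(t)$. With \eqref{corner} we conclude that
\begin{equation}
\langle e^{-itL}\psi,Ae^{-itL}\psi\rangle
=g(t)^2\langle e^{-itX}\psi,Ae^{-itX}\psi\rangle+\int(a*p_t)\,d\mu .
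\label{exact}
\end{equation}

We shall use one explicit model. Fix $x_0\in\RR$ and let $\cK=\CC\oplus\bigoplus_{j\ge1}L^2(\RR^j)$. On the $j$th summand, $j\ge0$, let $X$ multiply by $x_j$, and put
\begin{equation}
(\ell\xi)(x_1,\dots,x_{j+1})=f(x_{j+1}-x_j)^{1/2}\,\xi(x_1,\dots,x_j),\qquad A=a(X).
\label{fock}
\end{equation}
Then \eqref{rel} holds, and $\psi=1\in\CC$ satisfies \eqref{vac} with $\mu=\delta_{x_0}$. The choice $a=1$ in \eqref{exact} shows that $\int p_t=1-g(t)^2$.

\subsection{Proof of Theorem~\ref{thm1}(a)}

Put
\[
\mathcal E(\rho)=\sup_{0\le t\le T}|\av{\rho(t)}-\cA(t)|+|\Tr\rho\,(a*u)(H)-\cA_\infty| .
\]
This is a convex function of $\rho$, bounded by $4$. First let $\rho$ be pure. The map $t\mapsto a*p_t$ is continuous with values in the bounded continuous functions. Hence Lemma~\ref{lemT}, \eqref{thermal} and \eqref{exact} show that, on the events of the lemma, every subsequence has a further subsequence along which $\mathcal E\to0$. Thus $\mathcal E\le\delta$ with overwhelming probability.

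This holds for every sequence of pure states supported on $|E_n|\le K$, so the probability bound is uniform over such states. For mixed $\rho$, convexity then gives $\EE(\mathcal E(\rho)-\delta)_+\le4N^{-D}$ eventually, for every $D$. By Markov's inequality, and since $\delta$ is arbitrary,
\begin{equation}
\mathcal E(\rho)\le\delta\quad\text{with overwhelming probability.}
\label{Esmall}
\end{equation}
This proves part (a). \qed

\section{Relaxation at late times}
\label{s5}

At a late time the state is correlated with $V$, so its limit need not lie in $\cK_0$ and \eqref{series} is not available. We need a statement about arbitrary vectors.

\begin{proposition}\label{prop}
There is a function $\theta$, depending only on $f$, with $\theta(T)\to0$ as $T\to\infty$, such that in every model and for every unit vector $\psi$,
\[
\frac1T\int_0^T\big|\big\langle e^{-itL}\psi,[A-(a*u)(L)]e^{-itL}\psi\big\rangle\big|\,dt\le\theta(T).
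\]
\end{proposition}

We work in $L^2(\RR)\otimes\cK$, the first variable being the time $t$. Introduce the self-adjoint operators
\[
\Omega=i\partial_t,\qquad Y=\Omega-X,\qquad \cD=\Omega-L=Y-\ell-\ell^* .
\]
Since $\Omega$ commutes with $X$ and $\ell$, and $f$ is even, we have $\ell^*h(Y)\ell=(f*h)(Y)$.

For $0<\eta\le1$, call $\Psi$ an \emph{$\eta$-solution} if $\|\Psi\|\le1$ and $\|\cD\Psi\|\le\eta$. In this section $\Phi$ and $\Psi$ are $\eta$-solutions, and $c$ is multiplication by a function $c(t)\in C_c^\infty$ with $|c|\le1$. We write $P\simeq Q$ if $P-Q\to0$ as $\eta\to0$, uniformly over all models and all such $\Phi,\Psi,c$, with any further parameters fixed.

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put $\chi_R(y)=\chi(y/R)$. Since $\|Y\Psi\|\le1+2\|\ell\|$,
\begin{equation}
\|(1-\chi_R(Y))\Psi\|\le C/R .
\label{tight}
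\end{equation}

\subsection{Incoming and outgoing waves}

On the real axis put $G_+=G$ and $G_-=\overline G$, and let $W_\pm=G_\pm(Y)\ell$.

\begin{lemma}\label{lemW}
Every $\eta$-solution splits as $\Psi=\Psi_++\Psi_-$, where $\|\Psi_\pm\|\le2$ and, for each $R$,
\begin{equation}
\|\chi_R(Y)(1-W_\pm)\Psi_\pm\|\simeq0 .
\label{fixed}
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde G_\pm=G(Y\mp i\eta)$, $\tilde W_\pm=\tilde G_\pm\ell$ and $\gamma=\eta+\im\Sigma(Y-i\eta)\ge\eta$. Equation \eqref{dyson} gives $\tilde G_-^{-1}-\tilde G_+^{-1}=2i\gamma$ and $|\tilde G_+|^2\gamma=\im\tilde G_+$. The latter implies
\begin{equation}
\tilde W_\pm^*\gamma\tilde W_\pm=\gamma-\eta .
\label{isom}
\end{equation}
Define
\[
\Psi_\pm=\pm(2i\gamma)^{-1}(\tilde G_\mp^{-1}-\ell)\Psi .
\]
These vectors add up to $\Psi$. By the factorization \eqref{fact}, with $z=\Omega\pm i\eta$,
\[
(1-\tilde W_\pm^*)\gamma\Psi_\pm=\pm(2i)^{-1}(\cD\pm i\eta)\Psi ,
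\]
and this vector has norm at most $\eta$. Expanding the square and using \eqref{isom},
\[
\|\gamma^{1/2}(1-\tilde W_\pm)\Psi_\pm\|^2+\eta\|\Psi_\pm\|^2
=2\re\langle\Psi_\pm,(1-\tilde W_\pm^*)\gamma\Psi_\pm\rangle\le2\eta\|\Psi_\pm\| .
\]
Hence $\|\Psi_\pm\|\le2$ and $\|\gamma^{1/2}(1-\tilde W_\pm)\Psi_\pm\|^2\le\eta$. By Lemma~\ref{lemG}, $\gamma$ has a positive lower bound on $|Y|\le2R$ that is independent of $\eta$, and $\|\tilde W_\pm-W_\pm\|\le C\eta$. This gives \eqref{fixed}.
\end{proof}

\subsection{Ergodicity within the energy shell}

For signs $\sigma,\tau$ and $\omega\in\RR$, define an operator on $C_0(\RR)$ by
\[
S_\omega b=f*(q_\omega b),\qquad q_\omega(y)=\overline{G_\sigma(y-\omega)}\,G_\tau(y).
\]
By Lemma~\ref{lemG} it is a smooth function of $\omega$ in operator norm.

\begin{lemma}\label{lemS}
For $\omega\ne0$, the operator $1-S_\omega$ is invertible. The range of $1-S_0$ contains every $b\in C_0(\RR)$ with $\int bu=0$.
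\end{lemma}

\begin{proof}
The image of the unit ball under $S_\omega$ is equicontinuous and dominated by $f*|q_\omega|\in C_0(\RR)$. So $S_\omega$ is compact. By the Fredholm alternative it suffices to show that the finite complex measures with $\nu=q_\omega\,(f*\nu)$ vanish for $\omega\ne0$ and are multiples of $u$ for $\omega=0$.

Such a $\nu$ has an integrable density. Then $f*\nu$ is continuous, and so is the density. Put $u_\omega=u(\cdot-\omega)$ and $h=[(f*u)(f*u_\omega)]^{1/2}>0$. By \eqref{ward}, $|q_\omega|h=\sqrt{uu_\omega}$. The triangle and Cauchy--Schwarz inequalities give
\[
\int h|\nu|\le\int\sqrt{uu_\omega}\,(f*|\nu|)=\int|\nu|\,\big(f*\sqrt{uu_\omega}\big)\le\int h|\nu| .
\]
Both inequalities are therefore equalities. Suppose $\nu\ne0$. The first equality says that $|\nu|=|q_\omega|(f*|\nu|)$ and $|f*\nu|=f*|\nu|$. Since $q_\omega$ has no zeros and $f$ is positive near $0$, it follows that $\nu$ has no zeros and has constant phase. Consequently $q_\omega>0$.

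The second equality now forces $u_\omega/u$ to be locally constant, hence equal to $1$ by normalization. An integrable positive function is not periodic, so $\omega=0$. If $\sigma\ne\tau$, then $q_0=G_\tau^2$, which is not positive because $\im G>0$. Thus $\sigma=\tau$, and $u$ is a solution by \eqref{ward}. Subtracting from $\nu$ a suitable multiple of $u$ gives a solution with a zero, which must vanish identically.
\end{proof}

\begin{lemma}\label{lemE}
For every bounded continuous function $b$,
\[
\langle\Phi,c\,b(Y)\Psi\rangle\simeq\Big(\int bu\Big)\langle\Phi,c\,\Psi\rangle .
\]
\end{lemma}

\begin{proof}
It suffices to treat compactly supported $b$ with $\int bu=0$. Indeed, we can apply that case to $(b-b_R)\chi_R$, where $b_R=\int b\chi_Ru/\int\chi_Ru$, and let $R\to\infty$ using \eqref{tight}.

Write $c(t)=\int\hat c(\omega)e^{i\omega t}d\omega$. For a smooth compactly supported function $\omega\mapsto B_\omega\in C_0(\RR)$, write $B_\omega=\int e^{i\omega s}\check B_s\,ds$ and set
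\[
\Op(B)=\int\hat c(\omega)\,e^{i\omega t}B_\omega(Y)\,d\omega=\int c(t+s)\,\check B_s(Y)\,ds .
\]
The second form gives a bound that is uniform in $c$:
\begin{equation}
\|\Op(B)\|\le\|B\|_*:=\int\|\check B_s\|_\infty\,ds
\le C\int\big(\|B_\omega\|_\infty+\|\partial_\omega^2B_\omega\|_\infty\big)d\omega .
\label{opnorm}
\end{equation}
The norm $\|\cdot\|_*$ is invariant under dilations of $\omega$.

The identity $h(Y)e^{i\omega t}=e^{i\omega t}h(Y-\omega)$ has two consequences. First,
\[
W_\sigma^*\Op(B)W_\tau=\Op(SB),\qquad (SB)_\omega=S_\omega B_\omega .
\]
Second, $\Op(B)-\chi_R(Y)\Op(B)\chi_R(Y)$ is the operator associated with $[1-\chi_R(\cdot-\omega)\chi_R]B_\omega$. By \eqref{opnorm}, its norm tends to zero as $R\to\infty$, uniformly in $c$ and in the model. We may therefore insert \eqref{fixed} on both sides of $\Op(B)$, and obtain
\begin{equation}
\langle\Phi_\sigma,\Op(B-SB)\Psi_\tau\rangle\simeq0 .
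\label{cobound}
\end{equation}

By Lemma~\ref{lemS} there is $b_0\in C_0(\RR)$ with $(1-S_0)b_0=b$. For $0<\delta<1<M$ choose
\[
B_\omega=\chi_\delta(\omega)b_0+\big(\chi_M(\omega)-\chi_\delta(\omega)\big)(1-S_\omega)^{-1}b .
\]
This function is smooth and compactly supported, and
\[
(1-S_\omega)B_\omega=\chi_M(\omega)b+\chi_\delta(\omega)(S_0-S_\omega)b_0 .
\]
After the dilation $\omega\to\delta\omega$, \eqref{opnorm} shows that the last term has $\|\cdot\|_*$-norm $O(\delta)$. As $\delta$ is arbitrary, summing \eqref{cobound} over $\sigma$ and $\tau$ yields
\[
\langle\Phi,\Op(\chi_Mb)\Psi\rangle\simeq0\qquad\text{for each }M .
\]

Finally, $\|\Op(\chi_Mb)\|$ is bounded independently of $M$. Given $R$, take $M$ so large that $\chi_R(y-\omega)b(y)=0$ for $|\omega|\ge M$. Then $\chi_R(Y)\Op(\chi_Mb)=\chi_R(Y)\,c\,b(Y)$. By \eqref{tight} for $\Phi$, replacing $\Op(\chi_Mb)$ by $c\,b(Y)$ costs $O(1/R)$, and $R$ is arbitrary.
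\end{proof}

\subsection{General observables}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\zeta_\lambda$ be a smooth probability density supported in $[-\lambda,\lambda]$. Put $a_\lambda=a*\zeta_\lambda$ and $A'=A-a_\lambda(X)$.

We first show that $A'$ is negligible. By \eqref{rel}, $\ell^*e^{isX}A'e^{-is'X}\ell$ is the function
\[
x\mapsto\int f(x-y)e^{i(s-s')y}\,(a-a_\lambda)(y)\,dy
\]
of $X$. Moving the mollifier onto the other factor bounds it by $\lambda\,(\TV(f)+|s-s'|\,\|f\|_1)$. Since $e^{isY}=e^{is\Omega}e^{-isX}$, the same bound holds for $\|\ell^*e^{-isY}cA'e^{is'Y}\ell\|$. The functions $\chi_RG_\pm$ are smooth and compactly supported. Inserting their Fourier representations gives
\[
\|W_\sigma^*\chi_R(Y)\,cA'\,\chi_R(Y)W_\tau\|\le C_R\lambda .
\]
With \eqref{tight} and Lemma~\ref{lemW}, it follows that
\begin{equation}
|\langle\Psi,cA'\Psi\rangle|\le C/R+C_R\lambda+o(1),
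\label{Aprime}
\end{equation}
where $o(1)\simeq0$ for fixed $R$.

Next we treat $a_\lambda(X)=a_\lambda(\Omega-Y)$. Write
\[
a_\lambda(E-y)\chi_R(y)=\int e^{isy}\alpha_s(E)\,ds,\qquad
\sup_E|\alpha_s(E)|\le\frac{C_{\lambda,R}}{1+s^2}.
\]
The operator $\alpha_s(\Omega)$ commutes with $\cD$, so $\alpha_s(\Omega)\Psi$ is $\|\alpha_s\|_\infty$ times an $\eta$-solution. Lemma~\ref{lemE} with $b(y)=e^{isy}$ and dominated convergence in $s$ give
\begin{equation}
\langle\Psi,c\,a_\lambda(X)\chi_R(Y)\Psi\rangle
\simeq\int g(s)\langle\Psi,c\,\alpha_s(\Omega)\Psi\rangle\,ds
=\big\langle\Psi,c\,\big(a_\lambda*(\chi_Ru)\big)(\Omega)\Psi\big\rangle .
\label{smoothpart}
\end{equation}
Here $\|a_\lambda*(\chi_Ru)-a*u\|_\infty\le\|\zeta_\lambda*(\chi_Ru)-u\|_1$. Combine \eqref{tight}, \eqref{Aprime} and \eqref{smoothpart}, and let $\eta\to0$, then $\lambda\to0$, then $R\to\infty$. This shows that $\langle\Psi,cA\Psi\rangle\simeq\langle\Psi,c\,(a*u)(\Omega)\Psi\rangle$.

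The function $a*u$ is bounded by $1$ and has a modulus of continuity that depends only on $u$. For every $\delta>0$ we thus have $|(a*u)(x)-(a*u)(y)|\le\delta+C_\delta|x-y|$. Since $\Omega$ and $L$ commute and $\|(\Omega-L)\Psi\|\le\eta$, we may replace $\Omega$ by $L$:
\begin{equation}
\langle\Psi,c\,[A-(a*u)(L)]\Psi\rangle\simeq0 .
\label{final}
\end{equation}

Now take $\Psi(t)=w(t)e^{-itL}\psi$, where $w(t)=\sqrt{2/(3T)}\,\sin[\pi(t+T)/(3T)]$ on $[-T,2T]$ and $w=0$ elsewhere. For large $T$ this is an $\eta$-solution with $\eta=\|w'\|_2=\pi/(3T)$, and $w^2\ge1/(2T)$ on $[0,T]$. Taking the supremum over $c$ in \eqref{final} proves the proposition.
\end{proof}

\subsection{Return to finite systems}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Choose $T_\delta$ with $\theta(T_\delta)<\delta/2$. On the events of Lemma~\ref{lemT}, the left side of \eqref{allstates} with $t=0$ and $T=T_\delta$ is eventually at most $\delta/2$ for all states with $\Tr\rho H^2\le K$. Otherwise a subsequence of violating realizations and states would produce a model that contradicts Proposition~\ref{prop}.

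Both $\Tr\rho H^2$ and $\Tr\rho\,(a*u)(H)$ are conserved. The same bound therefore holds for every starting time $t$. A window of length $T\ge T_\delta$ is covered by at most $2T/T_\delta$ windows of length $T_\delta$, which proves \eqref{allstates}. For an eigenvector the integrand is constant.

For constant $a$ we use Kato's smoothing argument \cite{kato}. In a model, let $J\psi=(\Pi e^{-itL}\psi)_{0\le t\le T}\in L^2([0,T])\otimes\cK$. By \eqref{compress}, $JJ^*$ is a compression of the convolution with $U(t)\Pi$, whose Fourier multiplier is $2\pi u(E-X)\Pi$. Thus $\|J\|^2\le2\pi\|u\|_\infty$. By \eqref{corner} and $\|A-a\|\le2$, every unit vector $\xi$ satisfies $|\langle\xi,(A-a)\xi\rangle|\le4\|\Pi\xi\|$. Hence
\[
\int_0^T|\langle e^{-itL}\psi,(A-a)e^{-itL}\psi\rangle|^2dt\le32\pi\|u\|_\infty .
\]
Lemma~\ref{lemT} turns this into \eqref{katofinite}, as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(b) and (c)]
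On the events of Lemma~\ref{lemT}, $\Tr\rho H^2$ is bounded, so Theorem~\ref{thm2} applies. By \eqref{Esmall} we can replace $\Tr\rho\,(a*u)(H)$ by $\cA_\infty$ in \eqref{allstates}, at an arbitrarily small cost. Letting $T\to\infty$ gives (c).

For (b) it remains to compare $\cA(s)$ with $\cA_\infty$. We have
\[
|\cA(s)-\cA_\infty|\le2g(s)^2+\sum_n\rho_{nn}\big|g(s)^2a(E_n)+(a*p_s)(E_n)-(a*u*u)(E_n)\big| .
\]
By \eqref{thermal} and \eqref{exact}, the last absolute value is the integrand of Proposition~\ref{prop} in the model \eqref{fock} with $x_0=E_n$. Applying the proposition to $e^{-itL}\psi$ gives
\[
\frac1T\int_t^{t+T}|\cA(s)-\cA_\infty|\,ds\le\frac{2\|g\|_2^2}T+\theta(T)\qquad(t\ge0).
\]
Part (b) follows after enlarging $T_\delta$.
\end{proof}

\section{Universality properties of $g(t)$}
\label{s6}

We now prove Theorem~\ref{thm3}. Constants $C,c>0$ depend only on $K$. With $r_0=1/(2K)$, both versions of the hypothesis imply $\varphi\ge1/2$ on $[-r_0,r_0]$.

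\subsection{Weak coupling}

Choose units with $\Delta=1$, so that $f=\kappa\varphi$ with $\kappa=2\beta/\pi^2$. We show that for a regular shape and small $\kappa$,
\begin{equation}
\|u-u_0\|_1\le C\kappa,\qquad u_0(x)=\frac\kappa{x^2+\pi^2\kappa^2}.
\label{weak}
\end{equation}
This implies $\sup_{t\ge0}|g(t)-e^{-\Gamma t/2}|\le C\beta$.

Let $I=[-r_0/2,r_0/2]$. By \eqref{locL2}, $\int_I|G|^2\le2/\kappa$ and $|\Sigma|\le C\sqrt\kappa$. Hence $|G(x)|\le2/|x|$ for $|x|\ge2C\sqrt\kappa$. Splitting $I$ at this point gives $\int_I|yG(y)|\,dy\le C$. By \eqref{ward}, the mass of $u$ outside $I$ is at most $C\kappa$, and the same is true of $u_0$. It follows that $\gamma=\im\Sigma=\pi f*u$ satisfies
\[
\pi\kappa/4\le\gamma\le\pi K\kappa\qquad\text{on }I .
\]

Since $\re G$ is odd,
\begin{equation}
\re\Sigma(x)=\kappa\int_0^\infty\re G(y)\,[\varphi(y-x)-\varphi(y+x)]\,dy .
\label{ReS}
\end{equation}
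Let $x\in I$. For $y>r_0/2$ the function $G$ is bounded, and the bracket has $L^1$ norm at most $2K|x|$. For $y\le r_0/2$ the bracket is at most $2K|x|y$ in modulus. Thus $|\re\Sigma(x)|\le C\kappa|x|$.

Inserting these bounds in $\pi u=\gamma/[(x-\re\Sigma)^2+\gamma^2]$, we find on $I$ that $u\le Cu_0$ and
\[
|u-u_0|\le C\Big(\kappa+\Big|\frac\gamma{\pi\kappa}-1\Big|\Big)u_0 .
\]
Moreover, $|1-\varphi(y)|\le C\min\{y^2,1\}$ gives
\[
\Big|\frac{\gamma(x)}{\pi\kappa}-1\Big|\le\int|1-\varphi(x-y)|\,u(y)\,dy\le C(x^2+\kappa).
\]
Integration over $I$ proves \eqref{weak}.

Under the Lipschitz hypothesis, the bracket in \eqref{ReS} is at most $2K|x|$ for $y\le r_0/2$. So $|\re\Sigma|\le C\kappa|x|(1+\int_I|G|)\le C\sqrt\kappa\,|x|$ on $I$. This gives $|G|\le C/(|x|+\kappa)$ there, and in turn $|\re\Sigma|\le C\kappa\log(1/\kappa)|x|$. Also $|\gamma/(\pi\kappa)-1|\le C(|x|+\kappa\log(1/\kappa))$. The same integration yields \eqref{weak} with an additional factor $\log(1/\kappa)$.

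\subsection{Strong coupling}

Now choose units with $\|f\|_1=1$. Then $\Delta=\pi/(2\sqrt\beta)$ and $f(x)=\varphi(x/\Delta)/(2\Delta)$. We show that for $\Delta\le1$,
\begin{equation}
\sup_{t\ge0}|g(t)^2-g_{\rm sc}(t)^2|\le C\Delta,\qquad g_{\rm sc}(t)=J_1(2t)/t .
\label{strong}
\end{equation}
Here $g_{\rm sc}$ is the Fourier transform of the semicircle law. The Stieltjes transform $m$ of that law satisfies $1/m=z-m$ and $|m|\le1$. Lemma~\ref{lemG}, with $r=r_0\Delta$ and $f_0=1/(4\Delta)$, gives $|G(z)|\le C/(1+|z|)$ uniformly in $\Delta$.

Fix a line $z=x-i\eta$ with $0\le\eta\le1$, and put
\[
D=G-m,\qquad e=f*m-m,\qquad \xi=f*D+e,\qquad d=\min\{|z-2|,|z+2|\}.
\]
The functions $D,e,\xi$ of $x$ are uniformly bounded and square integrable. Subtracting the equations for $1/m$ and $1/G$ gives $D=Gm\xi$.

\emph{The source term.} By symmetry, $e(z)=\frac12\int f(y)[m(z+y)+m(z-y)-2m(z)]\,dy$. The bracket is at most $C\min\{|y|^{1/2},1\}$ in modulus. For $|y|\le d/2$ it is at most $Cy^2[d(1+d)]^{-3/2}$, because $|m''|=2|z^2-4|^{-3/2}$. Since $f(y)\le C\Delta/y^2$,
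\begin{equation}
|e|\le C\Delta\,[d(1+d)]^{-1/2}.
\label{ebound}
\end{equation}

\emph{Stability.} The Fourier transform of $f$ satisfies
\[
1+k(t)\ge\frac14\int_{-r_0}^{r_0}(1+\cos\Delta ty)\,dy\ge\frac{r_0}4 .
\]
Hence $k^2+c(1-k)^2\le1$ with $c=r_0/8$. Plancherel's theorem, and \eqref{pf} with $h=D/|G|$, give respectively
\[
\int|\xi-e|^2+c\int|D-f*D|^2\le\int|Gm\xi|^2,\qquad
\int|G|^2|\xi-e|^2\le\int|m\xi|^2 .
\]
Adding these inequalities and expanding $|\xi-e|^2$, we obtain
\[
\int(1+|G|^2)(1-|m|^2)|\xi|^2+c\int|D-f*D|^2\le2\int(1+|G|^2)|\xi||e| .
\]
Since $D-f*D=(Gm-1)\xi+e$, it follows that
\[
\int\big[1-|m|^2+|1-Gm|^2\big]|\xi|^2\le C\int\big(|\xi||e|+|e|^2\big).
\]
The numbers $1/m$ and $G$ lie in opposite closed half-planes, so $|1-Gm|\ge\im m/|m|$. Furthermore,
\[
4\big[1-|m|^2+(\im m/|m|)^2\big]\ge|1-m^2|^2=|m|^2|z^2-4|\ge c\min\{d,1\}.
\]
We arrive at
\begin{equation}
Q:=\int\min\{d,1\}\,|\xi|^2\le C\int\big(|\xi||e|+|e|^2\big).
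\label{coercive}
\end{equation}

\emph{Conclusion.} Let $0<d_0\le1$. On $\{d\ge d_0\}$ we use Young's inequality to absorb the factor $|\xi|$ in the left side of \eqref{coercive}. On $\{d<d_0\}$ we use the boundedness of $\xi$ and $e$. Together with \eqref{ebound}, this gives the first of the bounds
\begin{equation}
Q\le C\Delta^2/d_0+C\Delta\sqrt{d_0},\qquad
\|D\|_1\le C\sqrt{Q\log(2/d_0)}+Cd_0 .
\label{split}
\end{equation}
The second follows from $D=Gm\xi$ by the Cauchy--Schwarz inequality on $\{d\ge d_0\}$. In both bounds the last term is absent if $d_0=\eta$, because $\{d<d_0\}$ is then empty.

The Fourier transform of $\im D/\pi$ is $e^{-\eta|t|}(g-g_{\rm sc})$. Apply \eqref{split} once with $\eta=0$, $d_0=\Delta^{2/3}$, and once with $\eta=d_0=1/(1+t)$. This yields
\[
|g(t)-g_{\rm sc}(t)|\le C\min\{\Delta^{1/2},\,\Delta(1+t)\}.
\]
Since $|g_{\rm sc}(t)|\le C(1+t)^{-3/2}$, we get
\[
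|g^2-g_{\rm sc}^2|\le|g-g_{\rm sc}|^2+2|g_{\rm sc}||g-g_{\rm sc}|\le C\Delta ,
\]
which is \eqref{strong}.

\subsection{The two-parameter law and its optimality}

For the Lorentzian, $k(t)=\Delta_0^2\beta e^{-\Delta_0|t|}$. By \eqref{volterra}, the Laplace transform of $g_*$ solves
\[
1/\hat g(s)=s+\Delta_0^2\beta\,\hat g(s+\Delta_0).
\]
So does the right side of \eqref{bessel}, by the recurrence $I_{\nu-1}(x)-I_{\nu+1}(x)=2\nu I_\nu(x)/x$. Both solutions are bounded by $1/s$. Their difference at $s$ is therefore at most $\Delta_0^2\beta/s^2$ times their difference at $s+\Delta_0$. Iterating shows that it vanishes, which proves \eqref{bessel}.

\begin{proof}[Proof of Theorem~\ref{thm3}]
(a) The Lorentzian is itself regular. For small and for large $\beta$, apply \eqref{weak} or \eqref{strong} to both $g$ and $g_*$. In the remaining compact range of $\beta$, the bound $|g^2-g_*^2|\le1$ suffices.

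(b) Take $\Delta=1$ and $\kappa=2\beta/\pi^2$. The kernels of the step and of the Lorentzian are $k(s)=2\kappa\sin(s)/s$ and $k_*(s)=2\kappa e^{-2s/\pi}$. Let $t_0=\tau\min\{1,\kappa^{-1/2}\}$, with a small absolute constant $\tau$. On $[0,t_0]$ we have $\kappa s\le k(s)-k_*(s)\le2\kappa s$, and \eqref{volterra} gives $g,g_*\ge1-\kappa t_0^2\ge1/2$.

Subtract the two equations \eqref{volterra} and integrate. For $t\le t_0$ this gives $g_*(t)-g(t)=P(t)+P_1(t)$, where
\[
P(t)=\int_0^t\!\!\int_0^{t'}(k-k_*)(s)\,g(s)\,g(t'-s)\,ds\,dt'\in\Big[\frac{\kappa t^3}{24},\frac{\kappa t^3}3\Big],
\qquad
|P_1(t)|\le2\tau^2\sup_{[0,t_0]}|g_*-g| .
\]
For small $\tau$ it follows first that $\sup_{[0,t_0]}|g_*-g|\le\kappa t_0^3$, and then that $g_*(t_0)-g(t_0)\ge\kappa t_0^3/48$. Since $g+g_*\ge1$ and $\kappa t_0^3=\tau^3\min\{\kappa,\kappa^{-1/2}\}$, the claim follows.

(c) For $\beta>1/2$ and $j\in\mathbb N$, put $t_j=2\pi j/(\Delta_0\sqrt{2\beta-1})$. At this time the three exponentials in \eqref{gDR} coincide, so $g_{\rm DR}(t_j)=e^{-\Delta_0t_j}\to1$ as $\beta\to\infty$. In the units of \eqref{strong} we have $\Delta_0\sqrt\beta=1$, so $g(t_j)^2\to g_{\rm sc}(\sqrt2\,\pi j)^2$. This limit is arbitrarily small for large $j$.
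\end{proof}

\section{Comparison with related previous works}
\label{s7}

\subsection{Relaxation and thermalization}

Equation \eqref{dyson} goes back to Wigner \cite{wig}, and to Fyodorov \emph{et al.}\ \cite{fyo} for sparse matrices. Ergodicity within the energy shell of this model was investigated by Casati \emph{et al.}\ \cite{cas}. Relaxation laws of the type \eqref{DRlaw} were derived by methods of theoretical physics in Refs.~\cite{gen,nat,dr20}. The exponential and Bessel limits of $g$ appear in Refs.~\cite{dr20,dvr,dr21}. Theorem~\ref{thm3} adds errors that are uniform in time, and the matching lower bound.

The closest rigorous work is that of Erd\H os, Henheik, Reker and Riabov \cite{ehrr}. They treat a Wigner perturbation of strength $\lambda$, taking $N\to\infty$ first and then $\lambda\to0$ with $\lambda^2t$ fixed. They point out that \eqref{DRlaw} needs a correction unless the diagonal of the observable is regular, in agreement with a remainder term in Ref.~\cite{dr20}. Equation \eqref{law} is the counterpart for a banded profile at any coupling. Theorems~\ref{thm1}(b,c) and \ref{thm2} concern a different order of limits, since the time is unrestricted at fixed $N$.

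Cipolloni, Erd\H os and Henheik \cite{ceh} prove eigenstate thermalization for a Wigner perturbation of an arbitrary $H_0$. Both Refs.~\cite{ehrr,ceh} give rates in $N$ and allow a varying density of states, which we do not, but both require constant variances. Normal and dynamical typicality for a block-band model are proved in Ref.~\cite{ehv}. Bounds that hold in every time window are obtained in Ref.~\cite{cwi} for a subsystem coupled to an initially maximally mixed bath. Theorem~\ref{thm2} restricts the initial state only through its energy.

\subsection{Methods}

The description of band matrices by operator-valued semicircular elements is due to Shlyakhtenko \cite{shl}, and Theorem~\ref{thm1}(a) is the part of our results closest to that theory. Factorizations such as \eqref{fact} are standard in free probability, see for instance Ref.~\cite{leh}. Lemma~\ref{lemT} combines the spectral inclusions of Refs.~\cite{bbh,bh} with the linearization theorem of Ref.~\cite{ht}. The proof of Lemma~\ref{lemG} adapts arguments of Ajanki, Erd\H os and Kr\"uger \cite{aek} to the whole real line.

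The splitting in Lemma~\ref{lemW} is an analogue of the passage to non-backtracking eigenvectors used by Anantharaman and Sabri \cite{as}. Strong convergence is used in Ref.~\cite{bls} to prove quantum ergodicity and mixing on Schreier graphs. Formula \eqref{bessel} is the classical summation of the continued fraction found in Ref.~\cite{dr21}. Its analogue for \eqref{volterra} with the opposite sign is given by Guionnet and Mazza \cite{gm}.

\section{Conclusions}

Under (A1)--(A4), the law \eqref{law} describes the perturbed relaxation at any coupling, on bounded time intervals and in the mean over every long window. It reduces to the form \eqref{DRlaw} when the locally averaged diagonal of the observable is constant. For regular profiles, the strength and the band width determine the damping factor up to an error of order $\min\{\beta,\beta^{-1/2}\}$, and no better in general.

Several questions are not settled here. The passage to the limit gives no rate in $\varepsilon$, and the thermalization time is explicit only for constant $a$, through \eqref{katofinite}. At late times we control most instants of each window, but not a single prescribed instant. Profiles of infinite band width, and correlations between matrix elements such as those caused by locality, lie outside our assumptions.

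\appendix

\section{General properties of $G(z)$}
\label{appA}

We prove Lemma~\ref{lemG}. The map $G\mapsto1/(z-f*G)$ preserves the Stieltjes transforms of probability measures, and it preserves their symmetry. On $\im z\le-2\|f\|_1^{1/2}$ it is a contraction in the supremum norm. By Vitali's theorem, the iterates of $1/z$ converge in the whole lower half-plane. The limit solves \eqref{dyson}, so $zG(z)\to1$ along the imaginary axis, and it is the transform of a symmetric probability measure. The contraction also gives uniqueness.

Fix a line $\im z=-\eta<0$. The imaginary part of \eqref{dyson} reads
\begin{equation}
\im G=|G|^2(\eta+f*\im G).
\label{wardeta}
\end{equation}
The symmetric kernel $|G(x)|f(x-y)|G(y)|$ thus maps the positive function $\im G/|G|$ to a smaller one. Schur's test gives \eqref{pf}. Testing this kernel with $|G|1_I$, where $|I|\le r$, gives $f_0(\int_I|G|^2)^2\le\int_I|G|^2$, which is the first bound in \eqref{locL2}. For a partition of $\RR$ into intervals $I_j$ of length $r$,
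\begin{equation}
\sum_j\sup_{I_j}f\le\|f\|_1/r+\TV(f).
\label{sumsup}
\end{equation}
Together with the Cauchy--Schwarz inequality, this gives the second bound.

Next, $\Sigma'=df*G$, so Minkowski's inequality gives $\|\Sigma'\|_{L^2(I)}\le\TV(f)f_0^{-1/2}$. Put $B=r+\sqrt{r/f_0}\,\TV(f)$. By \eqref{dyson}, $|G(z+rs)|^{-1}\le|G(z)|^{-1}+B\sqrt s$ for $0\le s\le1$. Therefore
\[
\int_0^1\frac{ds}{(|G(z)|^{-1}+B\sqrt s)^2}\le\frac1{rf_0}.
\]
The left side diverges as $|G(z)|\to\infty$. This proves the stated bound on $G$, uniformly in $\eta$.

The identity $G'=-G^2(1-df*G)$ now bounds all derivatives by induction. Hence they extend continuously to $\RR$, the measure has the smooth density $u=\im G/\pi$, and \eqref{dyson}, \eqref{pf}, \eqref{locL2} and \eqref{wardeta} persist at $\eta=0$. This gives \eqref{ward}. Since $\Sigma$ is bounded, $G$ has no zeros and $|G(z)|\le C/(1+|z|)$. Finally, if $u(x)>0$, then \eqref{ward} shows that $u>0$ on $(x-r,x+r)$. Thus $u$ is positive everywhere. \qed

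\section{Passage to the limiting model}
\label{appB}

The proof of Lemma~\ref{lemT} uses two published results.

\emph{Spectral inclusion} (Ref.~\cite{bh}, Sec.~2.3, and Ref.~\cite{bbh} for the Gaussian case). Let $Z=Z_0+\sum_jZ_j$ be a Hermitian $d\times d$ matrix, where $Z_0$ is deterministic and the $Z_j$ are independent, centered and Hermitian, with $\|Z_j\|\le R$. Let $\sigma^2=\|\EE(Z-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. Let $Z_{\rm free}$ be the matrix of semicircular elements with the same mean and covariance. With probability at least $1-2de^{-s}$, every point of the spectrum of $Z$ lies within distance
\begin{equation}
C\big[v^{1/2}\sigma^{1/2}(\log d)^{3/4}+vs^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs\big]
\label{bvh}
\end{equation}
of the spectrum of $Z_{\rm free}$, where $C$ is universal. For Gaussian $Z$ the same holds without the terms containing $R$.

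\emph{Linearization} (Ref.~\cite{ht}, Sec.~2). Let $x_1,\dots,x_p$ and $y_1,\dots,y_p$ be self-adjoint elements of two unital $C^*$-algebras. Suppose that, for all Hermitian matrices $c_0,\dots,c_p$ of any common size, the spectrum of $c_0\otimes1+\sum c_j\otimes y_j$ is contained in that of $c_0\otimes1+\sum c_j\otimes x_j$. Then $x_j\mapsto y_j$ extends to a unital $*$-homomorphism of the generated $C^*$-algebras.

\subsection{The free matrix}

Write $V=\sum_j\xi_jV_j$, with deterministic Hermitian $V_j$ and centered orthonormal real random variables $\xi_j$. Let $l_j$ be the creation operators on a full Fock space $\mathcal F$, so that $l_j^*l_{j'}=\delta_{jj'}$. Put $\hat\ell=\sum_jV_j\otimes l_j$. Then $V_{\rm free}=\hat\ell+\hat\ell^*$. We identify a matrix $B$ with $B\otimes1$. Then $\hat\ell^*B\hat\ell=\EE[VBV]$, and by independence
\begin{equation}
(\hat\ell^*B\hat\ell)_{mm}=\varepsilon\sum_nf(E_m-E_n)B_{nn},\qquad
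(\hat\ell^*B\hat\ell)_{mn}=\EE[V_{mn}^2]\,B_{nm}\quad(m\ne n).
\label{S}
\end{equation}
By (A1) and \eqref{sumsup}, the sums $\varepsilon\sum_nf(E_m-E_n)$ are uniformly bounded. Their parts with $|E_m-E_n|>R$ tend to zero uniformly as $R\to\infty$. In particular $\|\hat\ell\|\le C$. By the Cauchy--Schwarz inequality, the off-diagonal part of \eqref{S} has absolute row and column sums at most $C\sqrt\varepsilon\,\|B\|$, so its norm obeys the same bound.

We draw three conclusions. Let $h_1,h_2$ be continuous with compact support, and let $P=|\phi\rangle\langle\phi|$.

(i) By (A1) and (A4), the measure $\nu=\varepsilon\sum_n(h_1h_2)(E_n)A_{nn}\delta_{E_n}-h_1ah_2\,dx$ satisfies $\sup_I|\nu(I)|\to0$, where $I$ runs over all intervals. As $f$ has bounded variation, $f*\nu\to0$ uniformly. Thus
\[
\big\|\hat\ell^*h_1(H_0)Ah_2(H_0)\hat\ell-\big(f*(h_1ah_2)\big)(H_0)\big\|\to0 .
\]
The same holds with $A$ and $a$ replaced by $1$.

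(ii) By \eqref{S} and the tail bound, the norms of $(1-\chi_{R'}(H_0))\,\hat\ell\,\chi_R(H_0)$ and $\chi_R(H_0)\,\hat\ell\,(1-\chi_{R'}(H_0))$ tend to zero as $R'\to\infty$, uniformly along the sequence.

(iii) For $M=h_1(H_0)A^ph_2(H_0)P$ with $p\in\{0,1\}$, the trace of $MM^*$ is bounded. Hence \eqref{S} gives $\|\hat\ell^*M\|^2=\|\hat\ell^*MM^*\hat\ell\|\to0$.

\subsection{The events}

Consider the five Hermitian matrices
\[
y_1=V,\quad y_2=\re(H_0-i)^{-1},\quad y_3=\im(H_0-i)^{-1},\quad y_4=A,\quad y_5=P .
\]
Let $x_1,\dots,x_5$ be the same list with $V_{\rm free}$ in place of $V$. For fixed coefficients, $Z=c_0\otimes1+\sum c_j\otimes y_j$ has $d=O(N)$, $\sigma=O(1)$ and $v=O(\sqrt\varepsilon)$. In the bounded case also $R=O(v_{\max})$ and $\varepsilon\le v_{\max}^2/f(0)$. By (A3), the distance \eqref{bvh} tends to zero when $s$ is any fixed multiple of $\log N$.

Enumerate the choices of coefficients with entries in $\mathbb Q+i\mathbb Q$, starting with $Z=V$. For each $q$, eventually, the first $q$ spectral inclusions hold up to distance $1/q$ with probability at least $1-N^{-q}$. Letting $q$ grow sufficiently slowly along the sequence defines our events. They have overwhelming probability, and $\|V\|\le2\|\hat\ell\|+1$ on them.

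\subsection{The limit}

Take a subsequence, realizations and states as in Lemma~\ref{lemT}. Both $\Tr\rho H^2$ and $\Tr\rho H_0^2$ are bounded. The spectral measures of $H$ and $H_0$ in the state $\rho$ are therefore tight, and $\av{\rho(t)}$ and $\av{\rho_0(t)}$ are uniformly Lipschitz in $t$. Pass to a further subsequence along which these measures converge weakly and these functions converge locally uniformly. It remains to identify the limits.

Let $\mathfrak M$ and $\mathfrak B$ be the $C^*$-algebras of bounded sequences of operators on $\CC^N$ and on $\CC^N\otimes\mathcal F$, respectively, modulo sequences that tend to zero in norm. The spectrum of a self-adjoint element is the set of limit points of the spectra of its terms. Hence the hypothesis of the linearization theorem holds for $x_j\in\mathfrak B$ and $y_j\in\mathfrak M$, first for rational coefficients and then for all by continuity. Let $\Theta$ be the resulting homomorphism.

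The limit of $\Tr\rho(\cdot)$ along a free ultrafilter is a state on $\mathfrak M$. Compose it with $\Theta$ and extend the result to a state on $\mathfrak B$. Let $\pi$ and $\psi$ be the Gelfand--Naimark--Segal representation and cyclic vector of this state.

Let $\cK$ be the closed span of the ranges of $\pi(h(H_0))$, $h\in C_0(\RR)$. On $\cK$ there is a self-adjoint operator $X$ with $h(X)=\pi(h(H_0))$ for these $h$. The projection onto $\cK$ is the strong limit of $\pi(\chi_R(H_0))$. By tightness, $\psi\in\cK$. By (ii), $\cK$ reduces $\pi(\hat\ell)$. Let $\ell$ be the restriction of $\pi(\hat\ell)$ to $\cK$, and take for the observable the compression of $\pi(A)$ to $\cK$.

By (i), the relations \eqref{rel} hold for continuous functions of compact support. They extend to bounded Borel functions by bounded pointwise limits. We have thus constructed a model. If $\rho=P$, then $\pi(P)\psi=\psi$, and (iii) gives \eqref{vac} in the same way.

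Finally, for sufficiently large real $y$, the Neumann series
\[
(H-iy)^{-1}=\sum_{j\ge0}\big[-(H_0-iy)^{-1}V\big]^j(H_0-iy)^{-1}
\]
converges uniformly along the sequence, and so does its analogue for $H_0+V_{\rm free}$. The function $(x-iy)^{-1}$ generates the $C^*$-algebra $C_0(\RR)$. Consequently, for every $h\in C_0(\RR)$, the element $h(H_0+V_{\rm free})$ is mapped by $\Theta$ to $h(H)$ and by $\pi$ to $h(L)\oplus0$. Along the ultrafilter we thus have
\[
\Tr\rho\,h(H)\to\langle\psi,h(L)\psi\rangle,\qquad
\Tr\rho\,h(H)^*Ah(H)\to\langle h(L)\psi,Ah(L)\psi\rangle,
\]
and likewise for $H_0$ and $X$. By tightness, these limits extend to bounded continuous $h$, in particular to $h(x)=e^{-itx}$. This proves Lemma~\ref{lemT}. \qed

\end{document}
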